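# A Short Proof of the Recovery Regret Bound for Dynamic Model Predictive Shielding

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic Model Predictive Shielding (DMPS) keeps a reinforcement learning agent safe by calling a local planner whenever the learned policy proposes a risky action. Banerjee, Rahmani, Biswas and Dillig proved that the regret of these interventions decays exponentially in the planning horizon, under any of three sets of assumptions. However, their argument for unbounded state spaces has to follow the growth of the value error along the agent's entire trajectory. This paper derives all three cases from one short comparison, in which only the *difference* between the errors at the endpoints of two plans appears. The resulting bound is the same at every state, so no analysis of the trajectory is needed. The proof gives explicit constants and removes two of the original hypotheses.

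## 1 Introduction

A shield enforces safety in reinforcement learning by overriding dangerous actions. In Model Predictive Shielding (MPS) [2], the replacement action comes from a fixed backup policy. In DMPS [1], it comes from a planner that looks $n$ steps ahead and scores the end of each plan with a learned function $Q$.

The main theorem of Banerjee et al. [1, Theorem 5.1, stated in full as Theorem A.1] bounds the value lost through these interventions, called the *recovery regret*. Let $\gamma$ be the discount factor and $Q^*$ the optimal action-value function. As the planner's budget grows, the regret becomes

- $\mathcal O(\epsilon\gamma^n)$ if $Q$ is within $\epsilon$ of $Q^*$;
- $\mathcal O(\gamma^n)$ if rewards are bounded and $Q$ is continuous on a compact domain;
- $\mathcal O(n\gamma^n)$ if $Q$ and $Q^*$ are Lipschitz and the step lengths, initial states and actions are bounded.

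However, the original proof measures the error of $Q$ by its magnitude, which can be unbounded in the third case. It must therefore estimate how far the agent has traveled at each time and sum the resulting errors. This is the longest part of the argument.

Our proof uses the fact that an error shared by two plans cannot change which one the planner prefers. Only the difference between their terminal errors matters. Two plans from the same state end within $2n$ steps of each other, wherever that state lies, so a Lipschitz condition bounds this difference at once.

The paper makes three contributions. First, we prove all three cases from a single lemma, using no result of [1]. Second, we show that the third case needs neither bounded initial states nor bounded actions. Lastly, we give an example in which our pointwise bound is attained.

## 2 Related Work

***Safety Shielding.*** MPS is due to Bastani [2]. DMPS, recovery regret and the theorem proved here are due to Banerjee et al. [1]. Theirs is the only earlier proof of the full theorem that we know, and Section 6 compares it with ours.

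***Lookahead with Approximate Values.*** Comparing a greedy choice with an optimal one is a classical technique; see Singh and Yee [3], who credit the result to Bertsekas. Lowrey et al. [4, Lemma 2] give a multi-step bound, and Sikchi et al. [5, Theorem 1] allow an inexact planner. These results assume a uniformly bounded value error, so they do not cover the Lipschitz case. Hansson and Wahlberg [6] localize the error for one-step rollout. Like [1], they bound its magnitude and then weight it by state visits.

***Span of the Error.*** The principle that the variation of the error matters more than its size is also known. Bertsekas discusses it in [7, Section 2.1.6], it underlies the span seminorm [8, Section 6.6], and a one-step version appears in [9, Appendix D]. Our Lemma A.2 is a multi-step, inexact form of this principle. What we add is its application to the states reachable by a single call of the planner, which makes the Lipschitz case as short as the other two.

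## 3 Preliminaries

***MDP.*** We consider a deterministic Markov decision process with states $\mathcal S$ in a Euclidean space, initial states $\mathcal S_0$, actions $\mathcal A$, transition function $\mathcal T$, reward $\mathcal R$ and discount $\gamma\in(0,1)$. Each state $s$ has a nonempty set $\mathcal A(s)\subseteq\mathcal A$ of *allowed* actions. The reader may take $\mathcal A(s)=\mathcal A$, as in the appendix of [1]. Smaller sets let the same proof handle safety constraints (Section 7.1).

***Optimal Values.*** The value $V^*(s)$ is the supremum of the discounted returns from $s$ under allowed actions. As in [1], $V^*$ and $Q^*$ are real-valued. They satisfy the Bellman equations

$$
Q^*(s,a)=\mathcal R(s,a)+\gamma V^*(\mathcal T(s,a))\quad\text{for }a\in\mathcal A(s),
\qquad
V^*(s)=\sup_{a\in\mathcal A(s)}Q^*(s,a). \tag{1}
$$

An action that is not allowed may be assigned any value $Q^*(s,a)\le V^*(s)$. Thus $V^*(s)=\sup_{a\in\mathcal A}Q^*(s,a)$ as well.

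***Paths.*** Fix a horizon $n\ge1$. A *path* $p$ from $s$ is a sequence $a_0,\dots,a_{n-1}$ with $a_i\in\mathcal A(s_i)$, where $s_0=s$ and $s_{i+1}=\mathcal T(s_i,a_i)$. Its endpoint is $x_p=s_n$, and its reward is $G(p)=\sum_{i<n}\gamma^i\mathcal R(s_i,a_i)$. For $a\in\mathcal A(s)$, with $p$ ranging over paths from $s$,

$$
Q^*(s,a)=\sup_{p:\,a_0=a}\bigl[G(p)+\gamma^nV^*(x_p)\bigr],
\qquad
V^*(s)=\sup_{p}\bigl[G(p)+\gamma^nV^*(x_p)\bigr]. \tag{2}
$$

For $n=1$ this is (1), and expanding $V^*(x_p)$ by (1) passes from $n$ to $n+1$.

## 4 Dynamic Model Predictive Shielding

A state is *recoverable* if the backup policy leads from it safely to an equilibrium within a prescribed number of steps. The policy $\pi_{\rm dmps}$ takes the learned action whenever that action leads to a recoverable state. Otherwise it calls a planner with sampling limit $m$. The planner searches for a path $p$ and a terminal action $b\in\mathcal A$ with a large score

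$$
J(p,b)=G(p)+\gamma^nQ(x_p,b).
$$

It returns a plan $(\hat p,\hat b)$, and the agent executes the first action of $\hat p$, denoted $\pi^*_{\rm backup}(s)$. If no plan is found, the agent uses the backup policy.

***Planner Accuracy.*** Let $\epsilon_m\in[0,\infty]$ be the least number such that, at every state where the planner is called,

$$
J(p,b)\le J(\hat p,\hat b)+\epsilon_m\qquad\text{for all plans }(p,b)\text{ from that state}. \tag{3}
$$

We set $\epsilon_m=\infty$ if some call fails. Following [1, Appendix A.1], *probabilistic completeness and asymptotic optimality* mean that $\epsilon_m\to0$ almost surely, for each $n$. That paper takes the worst case over all of $\mathcal S$, so its assumption implies ours.

### 4.1 Recovery Regret

Let $\mathbb I(s)$ indicate that the shield intervenes at $s$. Let $\rho=(1-\gamma)\sum_{t\ge0}\gamma^t\rho_t$, where $\rho_t$ is the law of the state at time $t$ under $\pi_{\rm dmps}$. The recovery regret is

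$$
RR=\mathbb E_{s\sim\rho}\Bigl[\mathbb I(s)\bigl(V^*(s)-Q^*(s,\pi^*_{\rm backup}(s))\bigr)\Bigr]. \tag{4}
$$

Our proof uses only that $\rho$ is a probability distribution on the visited states.

## 5 Bounding Recovery Regret

Maximizing over the terminal action turns the planner's terminal score into a function of the state alone. We write this function and its error as

$$
V(x)=\sup_{b\in\mathcal A}Q(x,b),\qquad E(x)=V(x)-V^*(x).
$$

Up to the tolerance $\epsilon_m$, the planner maximizes $G(p)+\gamma^nV(x_p)$. By (2), an optimal agent maximizes $G(p)+\gamma^nV^*(x_p)$. The two objectives differ by $\gamma^nE(x_p)$, so the regret is governed by how much $E$ varies across the endpoints.

**Theorem 5.1 (Simplified).** *Let the planner be probabilistically complete and asymptotically optimal. If $Q-Q^*$ is bounded, then with probability 1,*

$$
\limsup_{m\to\infty}RR=\mathcal O(\gamma^n).
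$$

*If instead $Q$ and $Q^*$ are Lipschitz and step lengths are bounded, the same holds with $\mathcal O(n\gamma^n)$.*

Appendix A.1 contains the extended statement and its complete proof. We write $\limsup$ where [1] writes $\lim$, because the limit need not exist (Appendix A.2). When it exists, it obeys the same bound.

## 6 Analysis

The table sets the steps of the original proof beside ours.

| Step | Banerjee et al. [1] | This paper |
|---|---|---|
| Regret at one state | Bounded through the magnitude of the error | Bounded through a difference of errors |
| Lipschitz estimate | Fix a reference state-action pair, and bound the error by its value there and the distance to it | Two endpoints are within $2n$ steps |
| Motion of the agent | Bound the distance traveled by time $k$, then linearize the estimate in $k+n$ | Not needed |
| Averaging | Split $\rho$ by time, exchange sum and integral, and evaluate two series | An average is at most an upper bound |

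In the first two cases, our argument is a compact form of the classical one. The main saving is in the third case, which no longer needs a separate analysis.

The hypotheses that served the discarded steps disappear with them. The set $\mathcal S_0$ may be unbounded because the agent's position is never estimated. The set $\mathcal A$ may be unbounded, and no continuity in the action is required, because the terminal action is maximized out. The constant also no longer depends on the size of $Q-Q^*$ at any point.

## 7 Limitations

### 7.1 Choice of Benchmark

The planner and $V^*$ must be measured against the same paths. The proof in [1] also uses this, when it applies the planner's guarantee to an optimal infinite-horizon action sequence. Our theorem covers both natural choices.

- With $\mathcal A(s)=\mathcal A$, it gives the statement in the appendix of [1].
- At recoverable states, $\mathcal A(s)$ may instead consist of the actions with a recoverable successor, which include the backup action. Then (3) refers to the constrained planning problem of [1, Equation 2], and $V^*$ is the best return through recoverable states.

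A planner that is optimal only among recoverable paths need not approach the *unconstrained* optimum, even when $Q=Q^*$. Appendix A.2 gives an example.

### 7.2 Inherited Assumptions

Like [1], we assume deterministic dynamics and a planner whose error vanishes uniformly over states. We do not prove that any particular planner has this property.

## 8 Conclusions

The recovery regret theorem for DMPS follows from comparing the terminal errors of two plans that start at the same state. This comparison gives all three rates with explicit constants, holds at every sampling budget, and requires no information about where the agent travels.

## A Supplemental Materials

### A.1 Proof of Theorem 5.1

**Theorem A.1.** *For every $n\ge1$, every $m$ and every outcome of the planner's randomness,*

$$
RR\le\epsilon_m+\omega\gamma^n \tag{5}
$$

*in each of the following cases.*

1. *If $|Q-Q^*|\le\epsilon$, take $\omega=2\epsilon$.*
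2. *If $|\mathcal R|\le R_{\max}$, the set $\mathcal S\times\mathcal A$ is compact and $Q$ is continuous, take $\omega=2\max|Q|+2R_{\max}/(1-\gamma)$.*
3. *If $Q(\cdot,a)$ and $Q^*(\cdot,a)$ are $K$-Lipschitz for every $a$, and $\|\mathcal T(s,a)-s\|_2\le d$ for all $s,a$, take $\omega=4Kdn$.*

*Hence, for a probabilistically complete and asymptotically optimal planner, $\limsup_{m\to\infty}RR$ is almost surely $\mathcal O(\epsilon\gamma^n)$, $\mathcal O(\gamma^n)$ and $\mathcal O(n\gamma^n)$, respectively.*

All three cases rest on one lemma.

**Lemma A.2.** *Suppose $\epsilon_m<\infty$ and the planner is called at $s$. Then $V$ is finite at every endpoint of a path from $s$. If $E(y)-E(x)\le\omega$ for all such endpoints $x,y$, then*

$$
V^*(s)-Q^*(s,\pi^*_{\rm backup}(s))\le\epsilon_m+\omega\gamma^n .
$$

*Proof.* Let $p$ be any path from $s$. Taking the supremum over $b$ in (3) gives

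$$
G(p)+\gamma^nV(x_p)\;\le\;J(\hat p,\hat b)+\epsilon_m\;\le\;G(\hat p)+\gamma^nV(x_{\hat p})+\epsilon_m .
$$

The first inequality shows that $V(x_p)$ is finite. Substitute $V=V^*+E$, and use $E(x_{\hat p})-E(x_p)\le\omega$ and then (2):

$$
\begin{aligned}
G(p)+\gamma^nV^*(x_p)&\le G(\hat p)+\gamma^nV^*(x_{\hat p})+\epsilon_m+\omega\gamma^n\\
&\le Q^*(s,\pi^*_{\rm backup}(s))+\epsilon_m+\omega\gamma^n .
\end{aligned}
$$

By (2), the supremum of the left side over $p$ is $V^*(s)$. ∎

*Proof of Theorem A.1.* We may assume $\epsilon_m<\infty$. Let $x,y$ be endpoints of paths from a state $s$ where the planner is called. We check that $E(y)-E(x)\le\omega$.

**Part 1.** Taking suprema over actions in $Q^*-\epsilon\le Q\le Q^*+\epsilon$ gives $|E|\le\epsilon=\omega/2$.

**Part 2.** We have $|V|\le\max|Q|<\infty$ and $|V^*|\le R_{\max}/(1-\gamma)$, so $|E|\le\omega/2$.

**Part 3.** As suprema of $K$-Lipschitz functions, $V$ and $V^*$ are $K$-Lipschitz. Both $x$ and $y$ lie within $nd$ of $s$, so $E(y)-E(x)\le2K\|y-x\|_2\le4Kdn$.

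In each case Lemma A.2 bounds the integrand in (4) by $\epsilon_m+\omega\gamma^n$, which proves (5). The last assertion follows by letting $m\to\infty$ on the probability-one event that $\epsilon_m\to0$ for every $n$. ∎

### A.2 Additional Examples

These examples support remarks in the main text and are not used in the proof.

***Environment.*** Let $\mathcal S=\mathbb Z\cup\{\tfrac12\}$, $\mathcal S_0=\{0\}$ and $\mathcal A(s)=\mathcal A=[-1,1]$. The state $\tfrac12$ is unsafe and absorbing. The other transitions are as follows.

- At the origin, action $0$ leads to $\tfrac12$, and any other action $a$ leads to $\operatorname{sgn}a$.
- At an integer $s\ne0$, action $0$ stays at $s$, and any other action leads to $s+\operatorname{sgn}s$.

The backup policy plays $1$ at the origin and $0$ elsewhere, so every integer is recoverable. The learned policy always plays $0$. The shield thus intervenes only at time $0$, and $RR$ is $1-\gamma$ times the regret at the origin.

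***Tightness.*** Let $c$ be linear on $[-1,0]$ and on $[0,1]$, with

$$
c(-1)=4n\gamma^n,\qquad c(0)=\frac4{1-\gamma},\qquad c(1)=0.
$$

Since $n\gamma^n\le\sum_{i<n}\gamma^i$, we have $c(0)\ge c(-1)$. Take the shaped reward [10] $\mathcal R(s,a)=s-\gamma\mathcal T(s,a)-c(a)$. Returns telescope, giving $V^*(s)=s$ and $Q^*(s,a)=s-c(a)$. With $Q(s,a)=-s$, Part 3 applies with $K=d=1$, and a plan from the origin scores

$$
J(p,b)=-2\gamma^nx_p-\sum_{i<n}\gamma^ic(a_i).
$$

If $a_0\le0$, then $x_p\ge-n$ and $c(a_0)\ge4n\gamma^n$, so $J\le-2n\gamma^n$. If $a_0>0$ and the path halts $k$ times, then $x_p=n-k$ and each halt costs at least $2\gamma^n$, so again $J\le-2n\gamma^n$. Both $(1,1,\dots,1)$ and $(-1,1,\dots,1)$ attain this score.

An exact planner may therefore choose the action $-1$. Its regret at the origin is $4n\gamma^n$, which is equality in Lemma A.2, and $RR=4(1-\gamma)n\gamma^n$. The reward here depends on $n$, so the conclusion is that no bound in terms of $K$, $d$, $\gamma$ and $n$ alone has smaller order than $n\gamma^n$.

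***Nonexistence of the Limit.*** A planner that alternates between these two optimal plans with the parity of $m$ has $\epsilon_m=0$. Its recovery regret alternates between $0$ and $4(1-\gamma)n\gamma^n$.

***Mismatched Benchmarks.*** In the same environment, set $\mathcal R(0,0)=1$, let all other rewards be $0$, and take $Q=Q^*$. The unconstrained values are $V^*(0)=1$ and $Q^*(0,a)=0$ for $a\ne0$. Every planner confined to recoverable states then has $RR=1-\gamma$ at every horizon.
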